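# Which Divergences Are Limits of Minimal Graphs? A Two-Sample Beardwood–Halton–Hammersley Theorem with a Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rényi entropy can be recovered from the length of a minimal graph on a sample. We ask which divergences can be recovered in a similar way from two samples. We consider translation and scale invariant functionals of the pooled, colored sample that are additive up to a constant times the number of boundary points. For all densities on $\mathbb R^d$, such a functional, divided by the sample size, converges almost surely to $\int\varphi(p)f$, where $f$ is the pooled density and $p$ is the class posterior. For $d\ge3$, the functions $\varphi$ that occur are exactly the Lipschitz functions. For $d\le2$, they are all continuously differentiable on $(0,1)$. Hence total variation distance and Bayes error are limits of such functionals if and only if $d\ge3$.

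Our construction for $d\ge3$ is a minimum cost routing on the $k$-nearest neighbor graph, with $k$ and an edge capacity fixed at sufficiently large constants. It gives strongly consistent estimators of every bounded f-divergence, and of Rényi divergence of every order in $(0,1)$, with no conditions on the densities. Kullback–Leibler divergence and higher Rényi orders are covered when the density ratio has a known upper bound.

## I. Introduction

Rényi divergence and the f-divergences measure how well two distributions can be told apart. Total variation distance and the closely related Bayes error have a special place among these measures, since they give the performance of the best possible classifier.

Plug-in estimators of these quantities begin by estimating densities. Direct estimators instead evaluate a graph functional whose limit is the desired quantity. The model for the direct approach is the theorem of Beardwood, Halton and Hammersley (BHH) [2], developed into a general theory in [3], [4]. Power-weighted lengths of minimal tours and trees converge, after normalization, to a universal constant times $\int f^\alpha$, which yields Rényi entropy [5]. No smoothing parameter has to grow with the sample.

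For two samples, Henze and Penrose [6] found the limit of the number of bichromatic edges in the minimal spanning tree (MST). That limit is one particular divergence, which bounds the Bayes error without determining it [7]. Noshad, Moon, Sekeh and Hero [1] raised the problem of extending the theory of [3], [4] to Rényi and general f-divergences. Their nearest neighbor ratio (NNR) estimator counts colors in the pooled $k$-nearest neighbor ($k$-NN) graph. It requires $k\to\infty$, and they asked for direct procedures that converge with $k$ fixed.

In this work we prove a two-sample BHH theorem for a class of functionals that contains the MST count, the fixed-$k$ NNR sums, and local optimization problems on the $k$-NN graph. We then study which limits occur. For $d\ge3$ we characterize them completely, and a single optimization problem produces all of them. For $d=1$ and $d=2$ we determine the critical order of smoothness, which is two and one respectively. The Bayes error is attainable in dimension three and is unattainable in the plane.

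The threshold comes from statistical physics. The Bayes error integrand $\min(p,1-p)$ has a corner, and a corner in a limiting cost per point is a first order phase transition. The labels act as a random field. Imry and Ma [13] predicted that such a field destroys the transition when $d\le2$ and, if it is weak, preserves it when $d\ge3$. Our planar obstruction adapts the argument of Aizenman and Wehr [14]. Order in the three-dimensional lattice ground state is due to Imbrie [15]. We prove the version needed on the $k$-NN graph using the field reversal method of Ding and Zhuang [16] and the coarse graining of Fisher, Fröhlich and Spencer [17]. Order alone gives only an approximately correct limit. We obtain an exact one by showing that the routing problem defines an invertible operator on integrands.

Several earlier results are related. Barthe and Bordenave [8] study matchings and tours on two point sets. Their costs scale with the data, whereas f-divergences are scale invariant. Wisler et al. [10] combine $k$-NN color counts with a Bernstein basis, which gives polynomial integrands for fixed $k$. Póczos et al. [9] estimate Rényi divergence with fixed $k$ from ratios of neighbor distances, under regularity conditions. For smooth problems, tuned estimators attain the parametric rate [11], [12], and we do not improve on those rates. To our knowledge, no earlier work characterizes the possible limits, or obtains the Bayes error as the exact limit of a fixed, nearly additive graph functional.

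## II. Direct Estimators of Divergence Measures

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent i.i.d. samples from densities $f_1$ and $f_2$ on $\mathbb R^d$. Put $n=N+M$ and suppose $N/n\to\pi\in(0,1)$. Color the $X_i$ red ($\xi=1$) and the $Y_i$ blue ($\xi=0$), and call the colored set $Z_n$. Define

$$f=\pi f_1+(1-\pi)f_2,\qquad p(x)=\frac{\pi f_1(x)}{f(x)},\qquad I(\varphi)=\int\varphi(p(x))f(x)\,dx .$$

For convex $g$, the f-divergence $D_g=\int g(f_1/f_2)f_2$ equals $I(\varphi_g)$, where

$$\varphi_g(p)=\frac{1-p}{1-\pi}\;g\!\left(\frac{(1-\pi)p}{\pi(1-p)}\right),$$

with endpoint values given by limits. We call $D_g$ *bounded* if $g(0+)$ and $\lim_{x\to\infty}g(x)/x$ are finite. Rényi divergence is $(\alpha-1)^{-1}\log J_\alpha$, where $J_\alpha$ corresponds to $g(x)=x^\alpha$. The Bayes error corresponds to $\varphi(p)=\min(p,1-p)$.

All point sets below are in general position: pairwise distances are distinct, and no $d+2$ points lie on a sphere. This holds almost surely. The undirected graph $G_k(Z)$ joins each point to its $k$ nearest points, or to all other points if there are fewer than $k$.

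For $A\subset Z$, let $b_K(A,Z)$ count the *boundary points* of $A$. These are the points of $A$ that lie in some closed ball containing a point of $Z\setminus A$ and at most $K$ points of $Z$.

**Definition (Euclidean functional).** A measurable real function $L$ of finite colored sets is a *two-sample Euclidean functional* if

- **(A1)** $L$ is invariant under translations and dilations;
- **(A2)** there are constants $H,K$ such that, for all $A\subset Z$,
$$|L(Z)-L(A)-L(Z\setminus A)|\le H\,b_K(A,Z).$$

**Remark 1.** By Lemma III.2, this class contains every parameter of the colored $k$-NN graph that is additive over components and changes by a bounded amount when an edge is deleted. The size of a maximum bichromatic matching is an example. The same lemma covers fixed-$k$ NNR sums. The bichromatic MST count also qualifies: the MST has bounded degree, its edges have empty diametral balls, and its edges inside $A$ belong to the MST of $A$. Note that (A2) concerns all subsets, while classical subadditivity concerns partitions into rectangles.

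**Theorem II.1.** *Every two-sample Euclidean functional $L$ has a Lipschitz profile $\varphi_L:[0,1]\to\mathbb R$ such that, for all densities $f_1,f_2$ and all $\pi\in(0,1)$,*

$$L(Z_n)/n\to I(\varphi_L)\quad\text{almost surely}.$$

*The variance of $L(Z_n)/n$ is $O(1/n)$. If the densities vanish outside $[0,1]^d$ and are $\gamma$-Hölder on it, with $0<\gamma\le1$, and if $N=\pi n+O(1)$, then the bias is $O(n^{-\gamma/(d(1+\gamma))})$.*

Write $C^{r,\alpha}$ for the functions whose $r$th derivative is $\alpha$-Hölder.

**Theorem II.2.**

*(a) For $d\ge3$, the profiles are exactly the Lipschitz functions on $[0,1]$.*

*(b) For $d=2$, every profile is $C^1$ on $(0,1)$. Every function in $C^{1,\alpha}[0,1]$, $\alpha>0$, is a profile.*

*(c) For $d=1$, every profile is locally $C^{1,\alpha}$ on $(0,1)$ for all $\alpha<1$. Every function in $C^{2,\alpha}[0,1]$, $\alpha>0$, is a profile.*

Part (a) uses the following minimal graph.

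**Definition (Minimal routing estimator).** Fix positive integers $k,\lambda$. Give the points independent costs $U_x$, uniform on $[0,1]$. A *routing* consists of one path in $G_k(Z)$ from each red point, such that the paths end at distinct points and each edge is used by at most $\lambda$ paths. Paths of length zero are allowed. Let $\mathcal D$ be the set of endpoints of a routing that minimizes $\sum_{x\in\mathcal D}U_x$. For $\psi\in L^1[0,1]$, put

$$\widehat L_\psi(Z)=\sum_{x\in\mathcal D}\psi(U_x),\qquad L_\psi(Z)=\mathbb E_U\widehat L_\psi(Z).$$

The intuition is as follows. If the capacities did not bind inside a region with red fraction $p$, the endpoints there would be the points of cost below $p$. The region would then contribute $\int_0^p\psi$ per point. The next theorem shows that the effect of the capacities can be undone exactly.

**Theorem II.3.** *Let $d\ge3$, $k\ge k_0(d)$ and $\lambda\ge\lambda_0(d)$. There is a linear operator $T$, depending only on $d,k,\lambda$, with $\|\mathrm{Id}-T\|\le1/2$ on both $L^1[0,1]$ and $L^\infty[0,1]$, such that the following holds. For any absolutely continuous $\varphi$ on $[0,1]$, let*

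$$\psi=T^{-1}\varphi'=\sum_{i\ge0}(\mathrm{Id}-T)^i\varphi'.$$

*Then, for all densities $f_1,f_2$,*

$$\varphi(0)+\widehat L_\psi(Z_n)/n\to I(\varphi)\quad\text{almost surely}.$$

*If $\varphi$ is Lipschitz, then $\varphi(0)|Z|+L_\psi(Z)$ is a two-sample Euclidean functional with profile $\varphi$.*

> **Algorithm 1: Minimal routing estimator**
>
> 1. Build $G_k(Z_n)$, give each edge capacity $\lambda$, and draw the costs.
> 2. Join a source to every red point by an arc of capacity one.
> 3. Visit the points in order of increasing cost. Join the current point to a sink by an arc of capacity one. If an augmenting path exists, augment and add the point to $\mathcal D$.
> 4. Return $\varphi(0)+n^{-1}\sum_{x\in\mathcal D}\psi(U_x)$.

Step 3 takes $O(kn^2)$ operations, and the same set $\mathcal D$ serves all divergences.

**Corollary II.4.**

*(a) For $d\ge3$, Algorithm 1, with parameters as in Theorem II.3, is strongly consistent for the Bayes error, every bounded f-divergence, and $J_\alpha$ with $0<\alpha<1$, for all densities. This extends to KL divergence and to $J_\alpha$ with $\alpha>1$ when $f_1\le Bf_2$ for a known $B$.*

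*(b) For $d\ge3$ and fixed $\pi$, some two-sample Euclidean functional has limit $D_g$ for all densities if and only if $\varphi_g$ is Lipschitz.*

*(c) For fixed $\pi$, total variation distance is such a limit if and only if $d\ge3$. The same holds for the Bayes error.*

**Remark 2.** The operator $T$ plays the role of the BHH constant. It is defined by the routing problem on uniform data, and we have no closed form for it. We have not computed $k_0$ or $\lambda_0$. The negative results concern (A1)–(A2) and do not exclude estimators with growing smoothing parameters.

## III. Proof

This section proves Theorems II.1 and II.3, and hence Theorem II.2(a). The four lemmas are proved in Appendices A and B. Parts (b) and (c) of Theorem II.2 are proved in Appendix C.

Let $\mathcal P$ be a unit rate Poisson process. Let $\mathcal P_p$ be this process with independent Bernoulli$(p)$ colors, and put $\Lambda_R=[0,R)^d$. For a vertex set $S$, write $h(S)=\sum_{x\in S}h_x$, and let $\partial S$ be the set of edges leaving $S$.

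**Lemma III.1.** *Fix $K$. For each cube $Q$ there is a count $\beta_Q$, depending only on the uncolored points in $Q$, such that $b_K(Z\cap Q,Z)\le\beta_Q$. For the process $\mathcal P$ and a cube of side $R$,*

$$\mathbb E\beta_Q\le CR^{d-1},\qquad \mathbb V\beta_Q\le CR^{d-1}(\log R)^{2d+2},$$

*where the second bound assumes $R\ge2$ and $C=C(d,K)$.*

The *$m$-NN ball* of $x$ is the smallest closed ball centered at $x$ that contains its $m$ nearest points.

**Lemma III.2.** *Let $m\ge1$. With $C=C(d)$, the degrees of $G_m(Z)$ are at most $Cm$. At most $Cm\,b_{d+1}(A,Z)$ points have an $m$-NN ball that meets both $A$ and $Z\setminus A$. The graphs $G_m(Z)$ and $G_m(A)\sqcup G_m(Z\setminus A)$ differ in at most $Cm^2b_{d+1}(A,Z)$ edges.*

On a finite graph define

$$F(h)=\max_S\{h(S)-\lambda|\partial S|\}.$$

**Lemma III.3.** *On any finite colored graph with distinct costs, $\mathcal D$ is unique and*

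$$|\{x\in\mathcal D:U_x>t\}|=F(\xi-\mathbf 1_{\{U\le t\}}).\tag{1}$$

*Turning blue points red can only enlarge $\mathcal D$. Deleting one edge changes at most $4\lambda$ memberships in $\mathcal D$.*

**Lemma III.4.** *Let $d\ge3$, $k\ge k_0(d)$ and $\lambda\ge\lambda_0(d)$. Fix a cube $\Lambda$ and $x\in\Lambda$. Give the points of $\mathcal P\cap\Lambda$ i.i.d. marks $h_y$ with a symmetric law on $[-1,1]$, and put $h_y=0$ outside $\Lambda$. With probability at least $7/8$, the following holds for every value of $h_x\in[-1,1]$: no maximizer of $h(S)-\lambda|\partial S|$ over finite vertex sets of $G_k(\mathcal P\cup\{x\})$ contains $x$.*

### Proof of Theorem II.1

By (A2), $L(\emptyset)=0$. By (A1), $L$ takes at most two values on singletons. Applying (A2) to a singleton and enlarging $H$, we get

$$|L(Z)-L(Z\setminus\{z\})|\le H.\tag{2}$$

Let $a_R(p)=R^{-d}\,\mathbb EL(\mathcal P_p\cap\Lambda_R)$. Tile $\Lambda_{R'}$ by cubes of side $R$, leaving a strip, and remove the cubes one at a time. By (A2), (2) and Lemma III.1,

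$$|a_{R'}(p)-a_R(p)|\le C/R+CR/R'.$$

Thus $a_R$ has a limit $\varphi_L$, and

$$|a_R(p)-\varphi_L(p)|\le C/R.\tag{3}$$

Coupling the colors monotonically and using (2) shows that $\varphi_L$ is $2H$-Lipschitz. It follows that $(u+v)\varphi_L(u/(u+v))$ is Lipschitz in $(u,v)\in[0,\infty)^2$.

Put $u_1=\pi f_1$ and $u_2=(1-\pi)f_2$. Choose $m$ disjoint cubes. Let $\bar u_i$ equal the average of $u_i$ on each cube, and zero elsewhere. By (2), replacing $Z_n$ with red and blue Poisson processes of intensities $n\bar u_1,n\bar u_2$ changes $\mathbb EL$ by at most $H$ times the expected number of points added or removed in a coupling.

By (A1), a cube of total mass $w$ can then be treated as a copy of $\mathcal P_p\cap\Lambda_R$ with $R^d=nw$ and $p=\bar u_1/(\bar u_1+\bar u_2)$. Separating this cube and applying (3) costs $O((nw)^{1-1/d})$. Summing with Hölder's inequality gives

$$\left|\frac{\mathbb EL(Z_n)}n-I(\varphi_L)\right|\le C\left(\Big|\frac Nn-\pi\Big|+\frac1{\sqrt n}+\sum_i\|u_i-\bar u_i\|_1+\Big(\frac mn\Big)^{1/d}\right).$$

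The $L^1$ errors can be made arbitrarily small, so the mean converges. In the Hölder case they are $O(m^{-\gamma/d})$ on a regular grid, and $m\asymp n^{1/(1+\gamma)}$ gives the stated bias.

By (2), resampling one point changes $L$ by at most $2H$. The Efron–Stein inequality gives the variance bound. McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence. ∎

### Proof of Theorem II.3

*Step 1: bounded $\psi$.* The routing problem separates over components. By Lemmas III.2 and III.3, $L_\psi$ satisfies (A1) and (A2) with

$$K=d+1,\qquad H=C\lambda k^2\|\psi\|_\infty.\tag{4}$$

Call its profile $\varphi^\psi$. Changing one cost changes $\widehat L_\psi$ by $O(\lambda k\|\psi\|_\infty)$, as one sees by deleting the edges at that point, changing the cost, and restoring the edges. McDiarmid's inequality therefore shows that $\widehat L_\psi(Z_n)/n$ also converges almost surely to $I(\varphi^\psi)$.

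For the routing on $\mathcal P_p\cap\Lambda_R$, the measure $R^{-d}\,\mathbb E\sum_{x\in\mathcal D}\delta_{U_x}$ has a density $\kappa_R(p,\cdot)$ with values in $[0,1]$ and integral $p$. By Lemma III.3 it is nondecreasing in $p$. We have

$$\varphi^\psi(p)=\lim_{R\to\infty}\int_0^1\psi(t)\kappa_R(p,t)\,dt.\tag{5}$$

Realize the colors as $\xi_x=\mathbf 1\{U'_x\le p\}$, using further independent uniform variables. On $\mathcal P\cap\Lambda_R$ put

$$h^{p,t}_x=\mathbf 1\{U'_x\le p\}-\mathbf 1\{U_x\le t\},\qquad e_R(p,t)=R^{-d}\,\mathbb EF(h^{p,t}).$$

Complementing $S$ gives $F(h)=\sum_xh_x+F(-h)$. Together with (1), this yields

$$e_R(p,t)=\int_t^1\kappa_R(p,s)\,ds,\qquad e_R(p,t)=p-t+e_R(t,p).\tag{6}$$

Everything so far holds for all $d,k,\lambda$.

*Step 2: concentration near the diagonal.* Fix $p<p'$ and $q\in\{p,p'\}$. Extend the fields by zero outside $\Lambda_R$. Let $F^\infty$ be the analogue of $F$ over finite vertex sets of $G_k(\mathcal P)$. Its maximum is attained, because $h(S)$ takes finitely many values and $|\partial S|$ is an integer.

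Apply Lemma III.1 with $K=k+1$. The edges of $G_k(\mathcal P)$ with an endpoint in $\Lambda_R$ differ from those of $G_k(\mathcal P\cap\Lambda_R)$ in $O(k\beta_{\Lambda_R})$ edges. Hence $\mathbb E|F-F^\infty|=O(R^{d-1})$.

Let $S$ maximize the objective in $F^\infty(h^{q,q})$. Using $S$ as a competitor for $h^{p,p'}$ gives

$$F^\infty(h^{q,q})-F^\infty(h^{p,p'})\le\sum_{x\in S\cap\Lambda_R}\big(h_x^{q,q}-h_x^{p,p'}\big).$$

The difference at $x$ is an indicator of mean $p'-p$ that depends only on the marks of $x$. The field $h^{q,q}$ is symmetric. By Lemma III.4, the event $x\in S$ is contained in an event of probability at most $1/8$ that does not depend on the marks of $x$. The Mecke formula gives

$$e_R(q,q)-e_R(p,p')\le(p'-p)/8+o(1).$$

Use this with $q=p$ and with $q=p'$, and apply (6):

$$\int_p^{p'}\kappa_R(p,t)\,dt\le\tfrac18(p'-p)+o(1),\qquad\int_p^{p'}\kappa_R(p',t)\,dt\ge\tfrac78(p'-p)-o(1).\tag{7}$$

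*Step 3: inversion.* Define $T\psi=(\varphi^\psi)'$ for bounded $\psi$. Since $\varphi^\psi(0)=0$, $\varphi^\psi(1)=\int\psi$ and $\varphi^1(p)=p$, we have $T1=1$ and $\int T\psi=\int\psi$.

Suppose $\psi\ge0$. The function $\kappa_R(p',\cdot)-\kappa_R(p,\cdot)$ takes values in $[0,1]$. So (5) and (7) imply

$$\varphi^\psi(p')-\varphi^\psi(p)\ge\tfrac34(p'-p)\psi(p)-\int_p^{p'}|\psi(t)-\psi(p)|\,dt.$$

Differentiating at Lebesgue points gives $T\psi\ge\frac34\psi$ almost everywhere.

The operator $T-\frac34\mathrm{Id}$ is therefore positive. It maps $1$ to $1/4$ and multiplies integrals by $1/4$, so its norm is at most $1/4$ for both the $L^\infty$ and the $L^1$ norm. Thus $T$ extends to $L^1$, and $\|\mathrm{Id}-T\|\le1/2$ on both spaces.

If $\varphi$ is Lipschitz, then $\psi=T^{-1}\varphi'$ is bounded and $\varphi^\psi=\varphi-\varphi(0)$, as required.

If $\varphi$ is only absolutely continuous, approximate $\psi$ in $L^1$ by bounded functions $\psi_m$. Then $|\varphi^{\psi_m}-\varphi+\varphi(0)|\le\|\psi-\psi_m\|_1$ uniformly. Taking the costs from one i.i.d. sequence, the strong law gives

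$$\limsup_n n^{-1}|\widehat L_\psi(Z_n)-\widehat L_{\psi_m}(Z_n)|\le\|\psi-\psi_m\|_1.$$

Let $m\to\infty$. ∎

### Proof of Corollary II.4

Continuous convex or concave functions on $[0,1]$ are absolutely continuous. This proves the first part of (a). If $f_1\le Bf_2$, replacing $g$ beyond $B$ by its tangent line leaves the target unchanged and makes $\varphi_g$ continuous on $[0,1]$.

Suppose that $I(\varphi_L)=I(\varphi)$ for all densities, and put $\theta=\varphi_L-\varphi$. Take $f$ uniform on the unit cube, and let $p(x)$ take two values $a<\pi<b$ with mean $\pi$. Then

$$\frac{\theta(a)}{a-\pi}=\frac{\theta(b)}{b-\pi}.$$

So $\theta$ is affine on $(0,1)$. Parts (b) and (c) now follow from Theorem II.2, because the integrands of total variation and Bayes error are Lipschitz and have corners at $\pi$ and $1/2$ respectively. ∎

## IV. Conclusion

In dimension at least three, the limits of two-sample Euclidean functionals are exactly the integrals of Lipschitz functions of the posterior. One routing problem on a fixed-$k$ graph realizes all of them. In dimensions one and two, no such functional has the Bayes error as its limit. The exact modulus of continuity in these two dimensions remains open, as do practical values of $k_0$ and $\lambda_0$.

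## A. Geometry and Routing Proofs

### Proof of Lemma III.1

For $x\in Z\cap Q$, let $r(x)$ be its distance to the boundary of $Q$. Let $\beta_Q$ count the points $x$ that lie in a closed ball of diameter $r(x)/2$ containing at most $K$ points. Such a ball lies inside $Q$. A ball that makes $x$ a boundary point has diameter at least $r(x)$ and can be shrunk toward $x$. Hence $b_K(Z\cap Q,Z)\le\beta_Q$.

A ball of diameter $r/2$ containing $x$ contains one of $C$ fixed cubes of side $cr$. So a point at depth $r$ is counted with probability at most $Ce^{-cr^d}$. The Mecke formula gives the bound on the mean.

Put $\ell=(\log R)^2$. The probability that any point of depth greater than $\ell$ is counted decays faster than every power of $R$. By Cauchy–Schwarz, these points contribute $O(1)$ in $L^2$. Cover the remaining strip by $O((R/\ell)^{d-1})$ cubes of side $\ell$. The contribution of each cube has second moment $O(\ell^{2d})$ and is independent of all but $O(1)$ of the others. The variance is thus $O(R^{d-1}\ell^{d+1})$. ∎

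### Proof of Lemma III.2

Cover space by $C$ cones with apex $z$ and angular diameter less than $60^\circ$. In each cone, only the $m$ points closest to $z$ can have $z$ among their $m$ nearest points [20]. So each point lies in at most $Cm$ of the $m$-NN balls, and the degree bound follows.

We claim that a closed ball $B_0$ meeting both parts contains a point counted by $b_{d+1}(A,Z)$. Among closed balls inside $B_0$ that meet both parts, choose one with the fewest points. Pick $x\in A$ and $y\notin A$ in it. Shrink it toward $y$ until $x$ is on its sphere, and then toward $x$ until $y$ is on its sphere.

If a point of $A$ were in the interior, a small further shrinking toward $y$ would lose $x$ and still meet both parts. This contradicts minimality. The same argument applies to $Z\setminus A$. All points of the ball therefore lie on its sphere, so there are at most $d+1$ of them. This proves the claim, and the second assertion follows.

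A point whose $m$-NN ball meets only one part keeps its neighbor list when $Z$ is split. Every other point accounts for at most $2m$ changed edges. ∎

### Proof of Lemma III.3

Let $N$ be the number of red points. In the network of Algorithm 1, suppose that the points of $B$ are joined to the sink. The cut with source side $S$ has capacity $N-\xi(S)+|B\cap S|+\lambda|\partial S|$. So the maximum flow is $N-F(\xi-\mathbf 1_B)$.

Algorithm 1 maintains an integral maximum flow, and an augmentation never reduces the flow on a sink arc. Its endpoint set therefore maximizes $|\mathcal D\cap\{U\le t\}|$ for all $t$ simultaneously. Since

$$\sum_{x\in\mathcal D}U_x=\int_0^1|\{x\in\mathcal D:U_x>t\}|\,dt,$$

this set is the unique optimum, and (1) holds.

For a set function $E$, define

$$w_x(E)=\max_S\{E(S)-|S\cap\{U<U_x\}|\}-\max_S\{E(S)-|S\cap\{U\le U_x\}|\}.$$

By (1), $w(E)=\mathbf 1_{\mathcal D}$ for the supermodular function $E(S)=\xi(S)-\lambda|\partial S|$.

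Suppose that $E$ is supermodular and $E'-E$ is increasing. Then $w(E')\ge w(E)$. To see this, let $S$ attain the first maximum for $E$, and let $S'$ attain the second maximum for $E'$. We have

$$E'(S\cup S')+E(S\cap S')\ge E(S)+E'(S').$$

Using $S\cup S'$ in the first maximum for $E'$, and $S\cap S'$ in the second maximum for $E$, proves the inequality. Monotonicity in the colors follows.

Let $E_1$ and $E_0$ correspond to the graph with and without an edge $e$. Regard $e$ as a pair of vertices and put $E_2(S)=E_0(S)+\lambda|S\cap e|$. Both $E_2-E_0$ and $E_2-E_1=2\lambda\mathbf 1\{S\cap e\ne\emptyset\}$ are increasing. Hence $w(E_2)\ge w(E_i)$ for $i=0,1$. Telescoping gives

$$\sum_xw_x(E_2)=\max_SE_2(S)-\max_S\{E_2(S)-|S|\}\le N+2\lambda,$$

while $\sum_xw_x(E_i)=N$ for $i=0,1$. Therefore $\|w(E_1)-w(E_0)\|_1\le4\lambda$. ∎

## B. Proof of Lemma III.4

Constants in this appendix depend only on $d$.

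*Step 1: good cubes.* Put $\rho_1=\lceil2\sqrt d\rceil$, and rescale $\mathcal P$ to have intensity

$$\mu=\frac{k}{2(2\rho_1+1)^d}.$$

Index the unit cubes by sites of $\mathbb Z^d$, with $x$ in the cube of site $0$. Distances between sites are $\ell^\infty$ distances. Sites at distance one are *adjacent*, and connectivity refers to this adjacency.

Choose an integer $\rho_2$ such that every ball of radius $\rho_2$ contains at least $5(2\rho_1+1)^d$ whole cubes. Put $\rho=2\rho_2+\rho_1$. A site is *good* if every cube within distance $2\rho$ holds between $\mu/2$ and $2\mu$ points of $\mathcal P$, and *bad* otherwise. For $k>4$, a good site $v$ has two properties.

**(G1)** If $u,u'$ are equal or adjacent sites within distance $\rho$ of $v$, the points in their cubes form a clique. Indeed, the ball of radius $\rho_1$ about any of these points contains all of them and holds at most $k+1$ points.

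**(G2)** If the segment of an edge meets the cube of $v$, both endpoints lie in cubes within distance $\rho$ of $v$. Indeed, the segment lies in a $k$-NN ball. If its length exceeded $\rho_2$, we could shrink that ball toward the meeting point to get a ball of radius $\rho_2$ with at most $k+1$ points. By goodness, this ball has at least $5k/4$ points.

Let $\mathcal G_m$ be the family of connected sets of $m$ sites inside $[-m,m]^d$. It has at most $e^{Cm}$ members. A site is bad with probability at most $Ce^{-c\mu}$, and these events are independent for sites at mutual distances above $4\rho$. So, for large $\mu$, a given member of $\mathcal G_m$ has more than $m/2$ bad sites with probability at most $2^m(Ce^{-c\mu})^{cm}$. Its cubes hold more than $2\mu m$ points with probability at most $e^{-\mu m/3}$. By a union bound, the following event has probability tending to one as $\mu\to\infty$.

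**(E1)** For all $m$, every $\Gamma\in\mathcal G_m$ has at least $m/2$ good sites, and its cubes hold at most $2\mu m$ points of $\mathcal P$.

*Step 2: reversing the field.* Encode a finite set $S$ by spins $\sigma_y=1$ on $S$ and $\sigma_y=-1$ elsewhere. The maximizers in the lemma are those of

$$\mathcal E(\sigma,h)=\tfrac12\sum_yh_y\sigma_y-\lambda|\partial S|.$$

Call the maximum $\mathcal M(h)$. For finite $A\subset\mathbb Z^d$, let $h^A$ be $h$ with its sign reversed in the cubes of $A$. Define

$$\Delta_A=\mathcal M(h^A)-\mathcal M(h),$$

evaluated with $h_x=0$.

Condition on all positions and on the marks outside the cubes of $A\triangle A'$. Then $\Delta_A-\Delta_{A'}$ is an odd function of the remaining marks, so it has mean zero. Each mark changes it by at most $2$. The bounded differences bound, averaged over the Poisson number of these marks, gives

$$\mathbb E\,e^{\theta(\Delta_A-\Delta_{A'})}\le\exp(\mu|A\triangle A'|\theta^2),\qquad|\theta|\le1.\tag{8}$$

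Let $\mathcal A_m$ consist of all unions of finite components of $\mathbb Z^d\setminus\Gamma$, for $\Gamma\in\mathcal G_m$. We show that the next event also has probability tending to one.

**(E2)** For all $m$ and all $A\in\mathcal A_m$, $\Delta_A<\mu m$.

A *bond* is a pair of sites at Euclidean distance one. We use the discrete Poincaré inequality in a box $B$ with sides at most $\ell$:

$$\sum_{v\in B}|a_v-\bar a_B|\le C\ell\sum_{\text{bonds }uv\text{ in }B}|a_u-a_v|,\tag{9}$$

where $\bar a_B$ is the average over $B$.

Fix $A\in\mathcal A_m$. Every bond leaving $A$ ends in $\Gamma$, so there are at most $2dm$ such bonds. The isoperimetric inequality gives $|A|\le Cm^{d/(d-1)}$.

Let $A_j$ be the union of the dyadic blocks of side $2^j$ in which $A$ occupies more than half the sites. Then $A_0=A$, and $A_J=\emptyset$ for some $J=J(m)$ with $2^J\le Cm^{1/(d-1)}$. Applying (9) to $\mathbf 1_A$ in each block gives $|A\triangle A_j|\le C2^jm$. Hence

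$$|A_j\triangle A_{j+1}|\le C2^jm.\tag{10}$$

We next count the possible sets $A_j$ for $j\le J$. Such a set is determined by its boundary faces. By (9), the union of the two blocks at a boundary face contains at least $c2^{j(d-1)}$ bonds leaving $A$. There are therefore at most $r=\lceil Cm2^{-j(d-1)}\rceil$ faces. Each face is specified by a site of $\Gamma$ in one of its two blocks, together with a direction.

Order these sites along a walk of at most $2m$ steps that visits all of $\Gamma$, repeating sites if necessary to get $r$ of them. The first site and the successive differences form a vector in $\mathbb Z^{dr}$ of $\ell^1$ norm at most $3dm$. There are at most $(2e(1+3m/r))^{dr}$ such vectors. Consequently the number of possible pairs $(A_j,A_{j+1})$ is at most

$$\exp\big(C(j+1)m2^{-j(d-1)}\big).\tag{11}$$

Apply (8) and (10) with $\theta=c2^{-5j/4}$. For each pair,

$$\Pr\big(\Delta_{A_j}-\Delta_{A_{j+1}}>\mu m2^{-j/4}/10\big)\le\exp(-c\mu m2^{-3j/2}).$$

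Since $d\ge3$, this exponent dominates the exponent in (11) when $\mu$ is large. Also $m2^{-3j/2}\ge cm^{1/4}$ for $j\le J$. The probability that any pair exceeds its threshold is thus at most

$$\sum_{m\ge1}C\log(2m)\exp(-c\mu m^{1/4}),$$

which tends to zero. If no pair exceeds its threshold, telescoping gives (E2), because $\sum_j2^{-j/4}<10$.

Choose $k_0$ so that (E1) and (E2) hold together with probability at least $7/8$ for all $k\ge k_0$. All bounds are uniform in $\Lambda$ and in the law of the marks. Neither event involves $h_x$.

*Step 3: finding a contour.* Assume both events, and suppose that a maximizer $S$ contains $x$. Call a site *correct* if it is good and $\sigma$ is constant on the cubes within distance $\rho$ of it. This constant is its *sign*. Adjacent correct sites have the same sign.

We use the following boundary connectivity theorem [18]. If $D\subset\mathbb Z^d$ is connected and $W$ is a component of its complement, then the sites of $W$ adjacent to $D$ form a connected set.

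If $0$ is incorrect, let $\Gamma$ be its component of incorrect sites. Otherwise, the component of correct sites containing $0$ has sign $+1$, and it is finite because $S$ is finite. Its boundary in the infinite complementary component is connected, consists of incorrect sites, and meets both halves of the first coordinate axis. Let $\Gamma$ be the component of incorrect sites containing this boundary.

Only finitely many good sites are incorrect, since each is near a point of $S$. If $\Gamma$ were infinite, it would contain members of $\mathcal G_m$ for all large $m$, with a bounded number of good sites. This contradicts (E1). So $\Gamma$ is finite, and $\Gamma\in\mathcal G_m$ with $m=|\Gamma|$.

*Step 4: removing the contour.* In each component of $\mathbb Z^d\setminus\Gamma$, the sites adjacent to $\Gamma$ are correct and connected. They share a sign, which we assign to the component. Let $s$ be the sign of the infinite component. Let $A\in\mathcal A_m$ be the union of the components of sign $-s$. Define

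$$\sigma'=\begin{cases}s&\text{in the cubes of }\Gamma,\\-\sigma&\text{in the cubes of }A,\\\sigma&\text{elsewhere.}\end{cases}$$

Only finitely many spins change.

An edge whose segment avoids the cubes of $\Gamma$ stays in one component. It is cut by $\sigma'$ exactly when it is cut by $\sigma$.

An edge whose segment meets these cubes is not cut by $\sigma'$. To check this, take an endpoint $y$ outside the cubes of $\Gamma$, and follow the segment to the last cube before it enters them. That site is correct and belongs to the component of $y$. By (G2), $\sigma_y$ equals the sign of the component, so $\sigma'_y=s$.

Now let $v\in\Gamma$ be good. Since $v$ is incorrect, $\sigma$ is nonconstant on the cubes of some equal or adjacent sites $u,u'$ within distance $\rho$ of $v$. All sites within distance $\rho-1$ of $u$ are then incorrect, so $u,u'\in\Gamma$. By (G1), $\sigma$ cuts at least $\mu/2-1$ edges inside these cubes. Each edge is counted for at most $(2\rho+1)^d$ sites $v$. By (E1), passing to $\sigma'$ removes at least $c\mu m$ cut edges.

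Outside the cubes of $\Gamma$ we have $h^A_y\sigma'_y=h_y\sigma_y$. Those cubes hold at most $2\mu m+1$ points. Hence

$$\mathcal M(h^A)\ge\mathcal E(\sigma',h^A)\ge\mathcal M(h)+c\lambda\mu m-2\mu m-1.$$

Setting $h_x=0$ changes each maximum by at most $1/2$. For $\mu\ge1$ we obtain $\Delta_A\ge(c\lambda-4)\mu m$. This contradicts (E2) when $\lambda\ge\lambda_0=5/c$. ∎

## C. Proofs in Dimensions One and Two

### 1. Necessity for $d=2$

Suppose that $\varphi_L$ is not $C^1$ on $(0,1)$. Then at some $p_0\in(0,1)$, its slopes over intervals whose endpoints tend to $p_0$ fail to converge. Choose two such sequences of intervals $I_j^\pm$, with slopes tending to different limits $m_\pm$. Choose $R_j$ with $R_j|I_j^\pm|\to\infty$.

Define random environments

$$W_j^\pm=(\mathcal P_p\cap\Lambda_{R_j})-\tau,$$

where $p$ is uniform on $I_j^\pm$ and $\tau$ is independently uniform on $\Lambda_{R_j}$. As $j\to\infty$, each of the following operations changes their law by $o(1)$ in total variation:

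- translation by a fixed vector;
- replacement of the points in a fixed square by an independent copy of $\mathcal P_{p_0}$ on that square.

Let $\omega$ be an independent copy of $\mathcal P_{p_0}$, and write $\omega_Q=\omega\cap Q$. For a square $Q$ with integer corners, put

$$g^\pm_{j,Q}(\omega)=\mathbb E_W\big[L(\omega_Q\cup(W_j^\pm\setminus Q))-L(W_j^\pm\setminus Q)\big].$$

The expression in brackets is at most $H|\omega_Q|$ in absolute value. By (A2), it is within $H\beta_Q$ of $L(\omega_Q)$.

Center $g^+_{j,Q}-g^-_{j,Q}$, and pass to a subsequence along which it converges weakly in $L^2$ for every $Q$. The limits $G_Q$ are centered functions of $\omega_Q$, and

$$|G_Q|\le2H(\beta_Q+\mathbb E\beta_Q).\tag{12}$$

The first total variation estimate shows that the family $G_Q$ is translation covariant. The second shows that

$$\mathbb E[G_Q\mid\omega_{Q'}]=G_{Q'}\qquad(Q'\subset Q).\tag{13}$$

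Indeed, averaging $g^\pm_{j,Q}$ over $\omega_{Q\setminus Q'}$ gives $g^\pm_{j,Q'}$, up to a constant and an error tending to zero in $L^2$.

Let $S_Q=\sum_{x\in\omega_Q}(\xi_x-p_0)$. Let $\nabla_xL$ be the change in $L$ when $x$ is recolored from blue to red, so that $|\nabla_xL|\le2H$. Summing over the color of each point, and using the second estimate again, gives

$$\mathbb E[g^\pm_{j,Q}S_Q]=p_0(1-p_0)\,\mathbb E\sum_{x\in W_j^\pm\cap Q}\nabla_xL(W_j^\pm)+o(1).$$

A point of $\Lambda_{R_j}$ is shifted into $Q$ with probability at most $|Q|/R_j^2$, with equality outside a strip of bounded width. Moreover,

$$a_R'(p)=R^{-2}\,\mathbb E\sum_x\nabla_xL(\mathcal P_p\cap\Lambda_R).$$

So the expected sum equals $|Q|$ times the slope of $a_{R_j}$ over $I_j^\pm$, up to $o(1)$. By (3), it tends to $|Q|m_\pm$. Therefore

$$\mathbb E[G_QS_Q]=p_0(1-p_0)(m_+-m_-)|Q|.\tag{14}$$

Let $v_r=\mathbb EG_Q^2/|Q|$ for a square of side $2^r$. By (14) and Cauchy–Schwarz, $v_r\ge p_0(1-p_0)(m_+-m_-)^2$. By (12) and Lemma III.1, $v_r$ is bounded.

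Divide $Q$ into squares $Q_i$ of side $2^{r'}$. The variables $G_{Q_i}$ are i.i.d., and (13) gives

$$\mathbb E\Big(G_Q-\sum_iG_{Q_i}\Big)^2=|Q|(v_r-v_{r'}).$$

Thus $v_r$ increases to a limit $v\in(0,\infty)$. Apply the central limit theorem with $r'$ fixed, and then let $r'\to\infty$. It follows that $G_Q/2^r$ converges in law to $\mathcal N(0,v)$.

However, (12) and Lemma III.1 give a fixed $C$ with $\Pr(|G_Q|\le C2^r)\to1$. A nondegenerate normal law has unbounded support, so this is a contradiction. ∎

### 2. Necessity for $d=1$

Split $[0,2R)$ into halves. Then $a_{2R}(p)-a_R(p)=\mathbb E_p\Delta/(2R)$, where $\Delta$ is the additivity error and $|\Delta|\le H\beta_{[0,R)}$. Lemma III.1 gives $\|\beta_{[0,R)}\|_2\le C(\log R)^2$.

Fix a compact subinterval of $(0,1)$. For $p$ in this interval and $r=1,2$, the formula for the binomial variance gives

$$\sum_{\xi\in\{0,1\}^m}\big|\partial_p^r\big(p^{|\xi|}(1-p)^{m-|\xi|}\big)\big|\le Cm^{r/2}.$$

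Conditioning on the positions and using Cauchy–Schwarz, we find that the $r$th derivative of $a_{2R}-a_R$ is $O(R^{r/2-1}\log^2R)$. The function $a_2$ is smooth. Summing over $R=2^j$ shows that $\varphi_L$ is differentiable and

$$|\varphi_L'(p)-\varphi_L'(p')|\le C\sum_{j\ge1}j^2\min(2^{-j/2},|p-p'|)\le C_\alpha|p-p'|^\alpha$$

for every $\alpha<1$. ∎

### 3. Functions in $C^{2,\alpha}$ are profiles in every dimension

We use a corrected Bernstein expansion, in the spirit of [19]. Take $0<\alpha\le1$. Let $B_m$ be the Bernstein operator of degree $m$, and put

$$c_m(u)=\varphi(u)-\frac{u(1-u)\varphi''(u)}{2m}.$$

Given $2m$ points with red fraction $u$, let $V$ be the red fraction in a uniformly chosen half. Then

$$\mathbb EV=u,\qquad\mathbb VV=\frac{u(1-u)}{2m-1},\qquad\mathbb E|V-u|^{2+\alpha}=O(m^{-1-\alpha/2}).$$

Define $\chi_1=c_1$ and $\chi_{2m}(u)=c_{2m}(u)-\mathbb Ec_m(V)$. In the Taylor expansion of $\chi_{2m}$, the terms of order $1/m$ cancel. So $\|\chi_{2m}\|_\infty=O(m^{-1-\alpha/2})$. Also $B_{2m}\chi_{2m}=B_{2m}c_{2m}-B_mc_m$, and hence $\sum_jB_{2^j}\chi_{2^j}=\varphi$.

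Let $u_m(x)$ be the red fraction among $x$ and its $m-1$ nearest points. Put

$$L(Z)=\sum_{j\ge0:\;2^j\le|Z|}\ \sum_{x\in Z}\chi_{2^j}(u_{2^j}(x)).$$

By Lemma III.2, (A2) holds with $K=d+1$ and $H=C\sum_j2^j\|\chi_{2^j}\|_\infty<\infty$. Condition (A1) is clear. Under $\mathcal P_p$, each $mu_m(x)$ is binomial, so the profile is $\varphi$. This completes part (c) of Theorem II.2. ∎

### 4. Sufficiency for $d=2$

**Lemma C.1.** *For $d=2$ and $\lambda=1$, there are absolute constants $c,C>0$ such that*

$$\limsup_{R\to\infty}\ \sup_qe_R(q,q)\le Ce^{-ck}.$$

*Proof.* We may assume that $k$ is large. Rescale as in Appendix B, and tile the domain by blocks of side $2^J$, where $J=\lfloor c_1\mu\rfloor$ and $c_1$ is small. Deleting edges between blocks can only increase $F$. The leftover strip is negligible as $R\to\infty$.

Fix a block $B$ and write $h=h^{q,q}$. By Poisson tail bounds and Hoeffding's inequality, both of the following hold outside an event of probability $C4^Je^{-c\mu}$:

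- each unit square within distance $2\rho$ of $B$ holds between $\mu/2$ and $2\mu$ points;
- $|h(D)|\le\mu2^i$ for each dyadic square $D\subset B$ of side $2^i$, $0\le i\le J$.

For a set $S$ of points in $B$, let $a_v$ be the fraction of the points of the unit square $v$ that belong to $S$. By (G1), replacing $\mathbf 1_S$ by these fractions changes $h(S)$ by at most $4|\partial S|/\mu$. Again by (G1),

$$\sum_{\text{bonds }uv\text{ in }B}|a_u-a_v|\le4|\partial S|/\mu^2.$$

Write $D^*$ for the parent of a dyadic square $D$. Then

$$\sum_va_vh(v)=\bar a_Bh(B)+\sum_{D\subsetneq B}(\bar a_D-\bar a_{D^*})h(D).$$

For $D$ of side $2^i$, (9) bounds $|\bar a_D-\bar a_{D^*}|$ by $C2^{-i}$ times the bond sum in $D^*$. Each of the $J$ levels therefore contributes at most $C|\partial S|/\mu$.

For small $c_1$, it follows that $h(S)-|\partial S|\le\mu2^J$ for every $S$. On the exceptional event, bound the maximum by the number of points in $B$ and use Cauchy–Schwarz. After division by $\mu4^J$, the expected maximum is at most $2^{-J}+C2^Je^{-c\mu/2}$, which is at most $Ce^{-c'k}$. ∎

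Now let $\varphi\in C^{1,\alpha}[0,1]$, where we may take $\alpha<1$. Choose a compactly supported $\Phi\in C^{1,\alpha}(\mathbb R)$ with $\Phi(p/2)=\varphi(p)$. Differences of mollifications by a smooth even kernel at scales $2^{-j}$ give

$$\Phi=\sum_{j\ge0}\Phi_j,\qquad\|\Phi_j^{(r)}\|_\infty\le C2^{j(r-1-\alpha)}\quad(0\le r\le4).$$

Take $\lambda=1$. Choose $k_j=O(j+1)$ so that the bound in Lemma C.1 is at most $C2^{-4j}$.

For $b\in(0,1/2)$, define $L_{j,b}$ as follows. Recolor each point independently, making it red with probability $b+\xi_x/2$. Then take the expectation of

$$\Phi_j(-b)|Z|+L_\psi(Z),\qquad\psi(t)=\Phi_j'(t-b),\quad k=k_j.$$

Averaging over the recoloring preserves (A1) and (A2). Let $\vartheta$ be a smooth probability density supported in $(0,1/2)$, and put

$$L=\sum_j\int\vartheta(b)L_{j,b}\,db.$$

The $j$th term is at most $C2^{-j\alpha}|Z|$ in absolute value. By (4), $L$ is a two-sample Euclidean functional, since $\sum_jk_j^22^{-j\alpha}<\infty$.

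Put $s=p/2$. After recoloring, the red probability is $q=s+b$. By (5), the profile of the $j$th term is $\Phi_j(s)+\lim_RE_{j,R}(s)$, where

$$E_{j,R}(s)=\int_0^1\!\!\int_0^1\vartheta(q-s)\,\Phi_j'(t-q+s)\big(\kappa_R(q,t)-\mathbf 1\{t\le q\}\big)\,dt\,dq,$$

and $\kappa_R$ is computed with $k=k_j$. Since $\kappa_R(q,\cdot)$ has integral $q$, (6) gives

$$\int_0^1|\kappa_R(q,t)-\mathbf 1\{t\le q\}|\,dt=2e_R(q,q).$$

Derivatives in $s$ fall only on $\vartheta$ and $\Phi_j'$. Hence

$$\limsup_R\|E_{j,R}\|_{C^3}\le C2^{3j}2^{-4j}=C2^{-j}.$$

The limits of the $E_{j,R}$ therefore have summable $C^{2,1}$ norms. So the profile of $L$ is $\varphi+E$ for some $E\in C^{2,1}[0,1]$. By Section C.3, $E$ is itself a profile. Subtracting the corresponding functional from $L$ leaves a functional with profile $\varphi$. This completes part (b) of Theorem II.2. ∎
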